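# When a Bias Bound Makes Noise Useful: Spurious Directions and an Exact Approximation Barrier in Mean-Field Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard parameter bounds can prevent a network from representing a multi-index target, but one might expect the fitted network still to ignore irrelevant coordinates. We examine this for mean-field tanh networks with Gaussian inputs, whose output weights, input weights, and biases are bounded by $A$, $R$, and $B$. The expectation is correct when biases are free and false for every finite $B>0$. If $B<\pi/2$, then for every nonzero compactly supported link, once $R$ and then $A$ are large enough, the best predictor depends on all input directions. The projector estimator known to be consistent for noncompact mean-field Langevin dynamics then returns the whole space. For single-index links with one truncated-power singularity away from the origin, we determine the approximation error, including its leading constant, as $A\to\infty$ with $R\ge A^2$. In this regime, adding $A^3$ pure-noise coordinates has the same leading effect as replacing $B$ by $\max\{B,\pi/2\}$. Finally, for arbitrary fixed bounds, we construct links of large amplitude for which almost all fitted neurons are nearly orthogonal to the index subspace.

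## 1 Introduction

A misspecified regression model can still identify the variables that matter. With Gaussian covariates, fitting the wrong link function typically preserves the index direction (Li & Duan, 1989). This suggests that restricting a neural network should blur its estimate of the link while leaving the relevant subspace intact. Is this so, or can a restriction make the best network depend on coordinates that carry no information?

Anonymous (2027), cited below as [A], provides a precise setting for this question. That work shows that compact mean-field networks stay a positive distance from a family of rough multi-index targets. It also shows that mean-field Langevin dynamics (MFLD) with unbounded hidden parameters learns the family and recovers its index subspace, including the dimension. It does not determine the size of the compact model's error, which bound causes it, or whether subspace recovery survives.

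We show that the bias bound by itself is an obstruction. A neuron that reads an irrelevant Gaussian coordinate receives a random bias, and the constraint does not apply to that bias. Our main results are as follows:

- **A small bias bound creates spurious directions for every compactly supported link.** Let $0<B<\pi/2$. For any nonzero such link, if $R$ and then $A$ are sufficiently large, the best predictor varies in every direction. This applies to the rough family of [A] with small enough amplitudes. Its subspace-recovery theorem therefore does not extend to compact models.
- **The barrier has an exact constant, with a transition at $B=\pi/2$.** Consider a single-index link that is smooth except for a jump in its $k$-th derivative away from the origin. As $A\to\infty$ with $R\ge A^2$, the squared error is asymptotic to $c_h(\vartheta/\log A)^{2k+1}$. In fixed dimension, $\vartheta=\arctan(\pi/2B)$. In dimension $d\ge A^3$, this angle is capped at $\pi/4$.
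- **Under any bias bound, the network can learn the orthogonal subspace.** For all finite $A,R,B>0$, there is an open set of links for which the leading estimated directions span the irrelevant subspace. These links have large amplitude.

**Organization.** Sec. 2 defines the model and its large-sample limit. Sec. 3 establishes spurious directions, Sec. 4 computes the barrier, and Sec. 5 gives the orthogonal example. Sec. 6 discusses earlier work and limitations. Complete proofs are in the appendix.

## 2 Problem Setup

**Gaussian multi-index regression.** We observe $N$ independent copies of $(X,Y)$, where $X\sim\gamma_d$ is standard Gaussian, $Y=f^\star(X)+\xi$, and $\xi$ is independent centered Gaussian noise. After a rotation, write
$$x=(z,y)\in\mathbb R^m\times\mathbb R^{d-m},\qquad f^\star(x)=h(z),\qquad h\in L^2(\gamma_m).$$
The learner does not know these coordinates. Let $P_\star$ project onto the $z$-coordinates, and put $Qf=\mathbb E[f(X)\mid z]$. Unmarked norms and inner products of functions are in Gaussian $L^2$. We write $\varphi$ for the standard normal density and $G$ for a standard normal variable.

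**Networks and estimator.** For finite $A,R,B>0$, let $\mathcal F_d=\mathcal F_d(A,R,B)$ consist of the functions
$$f_\nu(x)=\int a\tanh(w^\top x+b)\,d\nu(a,w,b),$$
where $\nu$ is a probability measure on $\{|a|\le A,\ |w|\le R,\ |b|\le B\}$. This class is compact, convex, and symmetric.

The estimator $\widehat f_N=f_{\widehat\nu_N}$ minimizes the empirical squared loss plus $\lambda_N\mathrm{KL}(\nu\|\nu_0)$, with $\nu_0$ uniform. It is the long-time limit of reflected MFLD ([A, Prop. E.1], stated for $R=1$), but we use only its variational definition. We allow any $0<\lambda_N\le N^{-1/2}$, which includes both temperatures used in [A].

The *free-bias model* has $B=\infty$ and a Gaussian reference law for $b$. Its class $\mathcal F_d$ is closed by allowing $b=\pm\infty$.

**The limit and the estimated subspace.** Let $f^\circ$ be the metric projection of $f^\star$ onto $\mathcal F_d$. The *barrier* is $\Delta_d=\|f^\circ-f^\star\|^2$. Following [A], let $T_1$ be the time-one Ornstein–Uhlenbeck operator, and set
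$$\mathcal M(f)=\int\nabla T_1f\,(\nabla T_1f)^\top d\gamma_d,\qquad \widehat P_N=\mathbf 1_{(N^{-1/8},\infty)}\big(\mathcal M(\widehat f_N)\big).$$

**Lemma 2.1 (Large-sample limit).** *Fix $d,h,A,R$ and $B\in(0,\infty]$. Then $\mathbb E\|\widehat f_N-f^\circ\|^2=O(N^{-1/2}\log^2N)$, and $\widehat P_N$ converges in probability to the projector onto the range of $\mathcal M(f^\circ)$.*

**Smoothed neurons.** Put $\psi_s(t)=\mathbb E\tanh(t+sG)$. If $w=(u,w_\perp)$, then $Q$ maps $\tanh(w^\top x+b)$ to $\psi_{|w_\perp|}(u^\top z+b)$. For every $d>m$, the class $\mathcal F_m^+:=Q\mathcal F_d$ is therefore the set of mixtures of
$$a\,\psi_s(u^\top z+b),\qquad |a|\le A,\quad |u|^2+s^2\le R^2,\quad |b|\le B.$$
Our results compare $\mathcal F_m^+$ with $\mathcal F_m$. The comparison is governed by
$$\vartheta_B:=\arctan\frac{\pi}{2B},$$
the angle of the first pole of $\tanh(\cdot-B)$. Note that $\vartheta_B>\pi/4$ exactly when $B<\pi/2$.

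## 3 A Bias Bound Changes the Learned Subspace

We first record that the two weight bounds do not create spurious directions. This is the classical conditioning argument.

**Proposition 3.1 (Free biases).** *If $B=\infty$, then $f^\circ=Qf^\circ$ for every $h,A,R$. If also $h\neq0$ has compact support and $A$ is sufficiently large, then $\widehat P_N\to P_\star$ in probability.*

With a small bias bound, the conclusion fails for all of these links. Let $\mathrm{rad}(h)$ be the radius of the smallest centered ball outside which $h$ vanishes almost everywhere.

**Theorem 3.2 (Spurious directions).** *For each $0<B<\pi/2$ there is $C_B<\infty$ with the following property. Let $m\ge1$, let $h\in L^2(\gamma_m)$ be nonzero and compactly supported, and let $R\ge C_B/\mathrm{rad}(h)$. There is $A_0=A_0(h,R,B)$ such that, for all $A\ge A_0$ and all $d>m$, the matrix $\mathcal M(f^\circ)$ is positive definite. Consequently,*
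$$\mathbb P(\widehat P_N=I_d)\longrightarrow1.$$

*Proof idea.* Suppose $f^\circ$ ignores $y$, and consider frequencies in the variable $\log|z|$. Bounded biases make $f^\circ$ analytic in a sector, so it has almost no content above frequency $(\log A)/\vartheta_B$. Optimality against smoothed neurons forces $h-f^\circ$ to have almost no content below $(\log A)/(\pi/4)$. When $B<\pi/2$, this leaves a long band in which $h$ is exponentially small. A compactly supported function cannot have such bands at arbitrarily high frequencies. Appendix C makes this precise with a Laplace transform. □

The rough family of [A, Eq. (16)] is $\mathcal G=c_0H_0+\mathcal V_{r_+}(\epsilon_0)$. Here $H_0\ne0$ has compact support, the perturbations have norm at most $\epsilon_0$, and $c_0,\epsilon_0$ may be any sufficiently small positive numbers.

**Corollary 3.3 (Failure on the rough family).** *Fix $A>0$, $2\le m<d$, $0<B<\pi/2$, and $R\ge C_B/\mathrm{rad}(H_0)$. If $c_0$ and then $\epsilon_0$ are sufficiently small, then $\mathbb P(\widehat P_N=I_d)\to1$ for every $h\in\mathcal G$.*

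On the same family and with the same $A$, the noncompact estimator recovers $P_\star$ under the assumptions of [A, Cor. 5.3].

The activation matters. Since $\mathbb E\,\mathrm{erf}(t+sG)=\mathrm{erf}(t/\sqrt{1+2s^2})$, the corresponding erf class is preserved by $Q$. Its best predictor ignores $y$ for every $B$.

> **Takeaway: What a small bias bound changes.** For compactly supported links and large weight bounds, the population optimum itself reads the irrelevant coordinates. More data and longer training do not remove this dependence.

## 4 The Exact Barrier and the Value of Irrelevant Coordinates

We now measure what the network gains from those coordinates. Let $m=1$, fix $z_0>0$ and an integer $k\ge0$, and take
$$h(z)=\chi(z)(z-z_0)_+^k,\qquad \chi\in C_c^\infty(\mathbb R),\quad\chi(z_0)=1. \tag{1}$$
For $k=0$, the second factor is $\mathbf 1_{\{z>z_0\}}$. Define
$$c_h=\frac{(k!)^2z_0^{2k+1}\varphi(z_0)}{\pi(2k+1)}.$$

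**Theorem 4.1 (Exact barrier).** *Fix $B\in(0,\infty)$ and the link (1). Let $A\to\infty$ with $R\ge A^2$.*

*(i) For each fixed $d\ge1$,*
$$\Delta_d\sim c_h\left(\frac{\vartheta_B}{\log A}\right)^{2k+1}.$$

*(ii) If $d\ge A^3$, then*
$$\Delta_d\sim c_h\left(\frac{\min\{\vartheta_B,\pi/4\}}{\log A}\right)^{2k+1}.$$

*Both lower bounds hold for arbitrary $R=R(A)$. The lower bound in (ii) also holds for arbitrary $d=d(A)$.*

*Proof idea.* Analyticity in a sector of half-angle $\vartheta$ limits the usable frequencies in $\log z$ to $(\log A)/\vartheta$. The lower bound is the Fourier tail of the singularity beyond that frequency. Conversely, a Mellin transform of the optimality condition shows that the residual has almost no content below it. Averaging over many irrelevant coordinates realizes $\mathcal F_1^+$, whose sector has half-angle $\min\{\vartheta_B,\pi/4\}$. See Appendix D. □

**The transition.** We have $\min\{\vartheta_B,\pi/4\}=\vartheta_{\max\{B,\pi/2\}}$. For $B\ge\pi/2$, no number of irrelevant coordinates changes the leading error. For $B<\pi/2$, they can divide it by $(4\vartheta_B/\pi)^{2k+1}$, which approaches $2^{2k+1}$ as $B\downarrow0$.

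**Growing parameter domains.** The gap in [A] concerns fixed bounds and leaves growing sieves open. Suppose that $B$ is fixed and $A_N$ grows at most polynomially. By Thm. 4.1, every estimator in $\mathcal F_d(A_N,R_N,B)$ has squared error at least a constant times $(\log N)^{-(2k+1)}$ on (1), however fast $R_N$ grows.

> **Takeaway: What determines the barrier.** For the links (1), the bias bound alone forces an error that decays only logarithmically in $A$. Many noise coordinates raise the effective bias bound to $\pi/2$, and no further.

## 5 Beyond the Threshold: Learning the Orthogonal Subspace

For $B\ge\pi/2$, irrelevant coordinates do not improve the leading constant above. They can nevertheless dominate the fitted network for other links.

**Theorem 5.1 (Orthogonal features).** *Fix finite $A,R,B>0$ and $1\le m<d$. There is $s_*\in(0,R]$ with the following property. Define the nonconstant function*
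$$F(y)=A\int\tanh(s_*e^\top y+B)\,de,$$
*where $de$ is the uniform probability measure on the unit sphere of $\mathbb R^{d-m}$. For every sufficiently small $\delta>0$, there is a nonempty open set of links in $L^2(\gamma_m)$ on which:*

*(i) $\|f^\circ-F\|\le\delta$;*

*(ii) $\widehat\nu_N\{|P_\star w|<\delta|w|\}\ge1-\delta$ with probability tending to one;*

*(iii) the projector onto the leading $d-m$ eigenvectors of $\mathcal M(\widehat f_N)$ converges in probability to $I_d-P_\star$.*

*Proof idea.* A smoothed neuron with bias $B$ is not a mixture of ordinary neurons with biases in $[-B,B]$. Some linear functional therefore strictly prefers a smoothed neuron. Dilating the functional shrinks the preferred weight on $z$ while preserving the preferred weight on $y$. We take a large multiple of the dilated functional as the link. See Appendix E. □

The open set contains nonzero smooth compactly supported links, whose intrinsic dimension is exactly $m$. When $d\ge2m$, knowing $m$ does not repair the spectral estimator: its leading $m$ directions are asymptotically orthogonal to the truth.

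**A concrete example.** Spurious dependence also occurs for a monotone link bounded by $A$. Take $m=1$ and
$$h(z)=A\,\psi_s(uz+B),\qquad u,s>0,\quad u^2+s^2\le R^2. \tag{2}$$
For all finite $A,R,B>0$ and every $d\ge2$, Appendix E shows that $f^\circ\ne Qf^\circ$ and $0<\Delta_d\le A^2/(d-1)$. Thus a barrier can be positive in every dimension and still vanish as noise coordinates are added.

> **Takeaway: What the learned features can encode.** Under any finite bias bound, there are misspecified targets for which nearly all neurons point into the irrelevant subspace.

## 6 Discussion and Limitations

**Implications for regularization design.** The three bounds defining the compact model play different roles. Weight bounds preserve the class under conditional expectation, whereas a bias bound on tanh does not. When the goal is to identify a subspace with a possibly misspecified network, this is a reason to leave biases free.

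**Relation to prior work.** The model, the projector estimator, and the rough family come from [A]. The approximation gaps in [A] and in Shang et al. (2026, App. E.1) are qualitative. Thm. 4.1 gives an exact asymptotic value and a lower bound uniform in the input-weight radius and the dimension.

Prop. 3.1 follows the reasoning of Li & Duan (1989). Positive results on low-dimensional structure in networks include Bach (2017), Hajjar & Chizat (2023), and, under sufficiently strong weight decay, Mousavi-Hosseini et al. (2023).

Tsikouras et al. (2025) obtain alignment at second-order stationary points with trainable biases. They observe on a one-neuron example that freezing the bias can prevent it, so the idea that noise can replace a missing bias precedes this paper. Our results concern global optima at infinite width with biases trained over an interval. They also give a statement for all compactly supported links and a sharp transition. Ardeshir et al. (2023) found a different failure of low-dimensionality, for minimum-norm interpolation on the hypercube.

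The analytic tools are classical. In particular, using the Mellin transform to find the resolution limit of a dilation-invariant problem goes back to McWhirter & Pike (1978).

**Limitations.** We assume Gaussian inputs and the tanh activation, and we do not study training time. In Thm. 3.2, the spurious eigenvalues tend to zero as $A\to\infty$. There, for large $A$, the leading $m$ eigenvectors remain consistent, and the failure concerns dimension selection. The stronger failure in Thm. 5.1 uses links of large amplitude. The value $\pi/2$ is sharp for Thm. 4.1; we do not know whether it is sharp for Thm. 3.2, or whether that theorem needs its condition on $R$.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been independently refereed.

## References

L. Ahlfors and M. Heins. Questions of regularity connected with the Phragmén–Lindelöf principle. *Annals of Mathematics*, 50:341–346, 1949.

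[A] Anonymous. When parameter bounds limit learning: Approximation and estimation in mean-field neural networks. Submission to ICLR 2027.

N. Ardeshir, D. Hsu, and C. Sanford. Intrinsic dimensionality and generalization properties of the R-norm inductive bias. *COLT*, 2023.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18(19):1–53, 2017.

K. Hajjar and L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. *Electronic Research Archive*, 2023.

S. Helgason. *The Radon Transform*. Birkhäuser, second edition, 1999.

K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17:1009–1052, 1989.

J. G. McWhirter and E. R. Pike. On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. *Journal of Physics A*, 11:1729–1745, 1978.

A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, and M. A. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. *ICLR*, 2023.

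R. R. Phelps. *Convex Functions, Monotone Operators and Differentiability*. Springer, second edition, 1993.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

Z. Shang, T. Wakayama, G. Lecué, and T. Suzuki. The geometry of statistical feature learning in mean-field Langevin dynamics. arXiv:2606.31429, 2026.

N. Tsikouras, Y. Pantis, I. Mitliagkas, and C. Tzamos. A derandomization framework for structure discovery: Applications in neural networks and beyond. Preprint, 2025.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A: Projections and the Large-Sample Limit

### A.1 Elementary facts

The residual $r=f^\star-f^\circ$ satisfies
$$\langle r,f-f^\circ\rangle\le0\qquad(f\in\mathcal F_d). \tag{3}$$
Taking $f=0$ gives $\langle r,f^\circ\rangle\ge0$. By symmetry of the class,
$$\|r\|^2+\|f^\circ\|^2\le\|h\|^2,\qquad \|r\|^2\le\langle r,f^\star\rangle,\qquad \sup_{f\in\mathcal F_d}|\langle r,f\rangle|\le\|h\|^2. \tag{4}$$
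The same statements hold for the projection of $h$ onto $\mathcal F_m^+$.

If $f\in\mathcal F_d$ and $f=Qf$, continuity gives $f(z,y)=f(z,0)$. Hence $f$ belongs to $\mathcal F_m$.

Let $\Delta_+=\mathrm{dist}^2(h,\mathcal F_m^+)$. For $d>m$,
$$\Delta_+\le\Delta_d\le\min\{\Delta_m,\ \Delta_++A^2/(d-m)\}. \tag{5}$$
The first inequality holds because $Q$ is a contraction, and $\Delta_d\le\Delta_m$ holds by inclusion. For the last bound, replace each $\psi_s(u^\top z+b)$ in a mixture by $(d-m)^{-1}\sum_i\tanh(u^\top z+sy_i+b)$. Given $z$, the mean is unchanged and the variance is at most $A^2/(d-m)$.

For fixed $h,R,B$, we have $\Delta_m\to0$ as $A\to\infty$. Indeed, suppose $g$ is orthogonal to all admissible neurons. Differentiating at zero input weight gives $\tanh^{(n)}(b)\langle g,(u^\top z)^n\rangle=0$ for all $n$, $u$, and $|b|<B$. Thus $g$ is orthogonal to all polynomials and vanishes. The neurons therefore span a dense subspace.

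For a unit vector $v$, expand $f$ in a Hermite basis whose first axis is $v$. Then
$$v^\top\mathcal M(f)v=\sum_\eta\eta_1e^{-2|\eta|}f_\eta^2.$$
This vanishes exactly when $f$ is invariant along $v$. The formula also gives
$$\|\mathcal M(f)-\mathcal M(g)\|_{\rm op}\le\|f+g\|\,\|f-g\|. \tag{6}$$
By uniqueness, $f^\circ$ is invariant under orthogonal transformations of $y$. Consequently,
$$\mathcal M(f^\circ)=\mathrm{diag}(M_\parallel,\,c_\perp I_{d-m}),\qquad c_\perp=0\iff f^\circ=Qf^\circ. \tag{7}$$

A nonzero compactly supported $h$ is invariant along no direction. For such $h$, (5), (6), and $\Delta_m\to0$ imply
$$M_\parallel\succ0\quad\text{for all sufficiently large $A$, uniformly in $d$.} \tag{8}$$

### A.2 Proof of Lem. 2.1

The tanh neurons form a bounded VC-subgraph class. Their pairwise products, and their products with $Y$, have polynomial uniform covering numbers and square-integrable envelopes. For such classes, the expected supremum of $|P_N-P|$ is $O(N^{-1/2})$ (van der Vaart & Wellner, 1996, Thms. 2.6.7 and 2.14.1). Here $P_N$ and $P$ denote empirical and population averages. Taking mixtures,
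$$Z_N:=\sup_{f\in\mathcal F_d}|(P_N-P)(f^2-2Yf)|$$
has expectation $O(N^{-1/2})$.

We construct a comparator as in [A, Lem. B.5]. Take a measure representing $f^\circ$. If $B=\infty$, clip its biases to $[-\log N,\log N]$. Replace each parameter $\theta$ by $(1-N^{-1})\theta+N^{-1}\theta'$, where $\theta'$ is independent and uniform on the possibly clipped domain. The resulting law $\nu_N$ has Lebesgue density $O(N^{d+2})$. Hence
$$\mathrm{KL}(\nu_N\|\nu_0)=O(\log^2N),\qquad\|f_{\nu_N}-f^\circ\|=O(N^{-1}\log N).$$
By (3) and empirical optimality,
$$\|\widehat f_N-f^\circ\|^2\le\|\widehat f_N-f^\star\|^2-\Delta_d\le2Z_N+O(N^{-1}\log N+\lambda_N\log^2N).$$
This proves the first claim. By (6), the matrix error is $O_{\mathbb P}(N^{-1/4}\log N)=o_{\mathbb P}(N^{-1/8})$. With probability tending to one, the threshold therefore separates the perturbed zero eigenvalues from the positive ones. The second claim follows. □

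### A.3 Proof of Prop. 3.1

When $B=\infty$, a smoothed neuron is a mixture of admissible neurons, so $Qf^\circ\in\mathcal F_d$. Since
$$\|f^\circ-f^\star\|^2=\|Qf^\circ-f^\star\|^2+\|f^\circ-Qf^\circ\|^2,$$
optimality gives $f^\circ=Qf^\circ$. Now apply (7), (8), and Lem. 2.1. □

## Appendix B: Analytic Tools

We use the *two-constants theorem* (Ransford, 1995). Suppose a holomorphic function is bounded by $M$ on a domain and by $\varepsilon\le M$ on a boundary part of harmonic measure $\omega(\zeta)$. Then its modulus at $\zeta$ is at most $\varepsilon^{\omega(\zeta)}M^{1-\omega(\zeta)}$.

**Lemma B.1 (Sector bounds).** *Let $\Sigma_\vartheta=\{te^{i\alpha}:t\in\mathbb R,\ |\alpha|\le\vartheta\}$. If $\vartheta<\vartheta_B$, then $\tanh(\zeta+b)$ is holomorphic near $\Sigma_\vartheta$ and bounded on it, uniformly in $|b|\le B$. If also $\vartheta<\pi/4$, the same holds for $\psi_s(\zeta+b)$, uniformly in $s\ge0$.*

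*Proof.* The poles of $\tanh(\zeta+b)$ lie in $\{|\Re\zeta|\le B,\ |\Im\zeta|\ge\pi/2\}$. This set has positive distance from $\Sigma_\vartheta$, and tanh is bounded away from its poles.

For $s>0$, put $\varphi_s(t)=s^{-1}\varphi(t/s)$. The convolution $\psi_s=\tanh*\varphi_s$ is entire, with
$$|\psi_s(\zeta)|\le e^{(\Im\zeta)^2/(2s^2)}. \tag{9}$$
For real $t$ and $\eta>0$, a change of variables gives
$$\psi_s(\eta t+b)=\int_{\mathbb R}\tanh(\eta(t+sx)+b)\,\eta\,\varphi(\eta x)\,dx.$$
This identity continues to $|\arg\eta|<\min\{\vartheta_B,\pi/4\}$. Take $\eta=e^{i\alpha}$ and use $\int|\varphi(\eta x)|\,dx=(\cos2\alpha)^{-1/2}$. □

**Lemma B.2 (Smoothed neurons detect Gaussians).** *For $B>0$ and $\delta\in(0,1)$, there is $S=S(B,\delta)$ with the following property. Let $\|p\|_{L^1(\mathbb R)}\le1$, $L,u>0$, and $S/\sqrt L\le s\le1$. If*
$$\Big|\int p(t)\psi_s(ut+b)\,dt\Big|\le e^{-L}\qquad(-B\le b\le B),$$
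*then, for $j=0,1$,*
$$\Big|\int p(t)(ut/s)^je^{-(ut/s)^2/2}\,dt\Big|\le e^{-(1-\delta)L}.$$

*Proof.* Let $g(b)$ be the first integral, an entire function of $b$. Substitute $b=B(\eta+\eta^{-1})/2$. On $|\eta|=1$ we have $|g|\le e^{-L}$. On $|\eta|=\sqrt S$, (9) gives $|g|\le e^{B^2L/(8S)}$.

Every complex $b$ with $|b|\le3$ has a preimage with $1\le|\eta|\le1+6/B$. At such a point, the outer circle has harmonic measure at most $2\log(1+6/B)/\log S$ in the annulus. For large $S$, it follows that $|g(b)|\le e^{-(1-\delta)L}$ on $|b|\le3$.

Next,
$$\psi_s(\zeta+i\pi/2)-\psi_s(\zeta-i\pi/2)=2\pi i\,\varphi_s(\zeta).$$
To check this, recall that $\tanh'$ has Fourier transform $\pi\kappa/\sinh(\pi\kappa/2)$. The derivatives of both sides therefore have transform $-2\pi\kappa e^{-s^2\kappa^2/2}$, and both sides vanish at $+\infty$.

Thus $I(\beta)=\int p(t)e^{-(ut+\beta)^2/(2s^2)}dt$ satisfies $|I(\beta)|\le e^{-(1-\delta)L}$ for complex $|\beta|\le1$. The required integrals are $I(0)$ and $-sI'(0)$. Cauchy's estimate finishes the proof. □

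## Appendix C: Spurious Directions

For a unit vector $\theta\in\mathbb R^m$ and $j\in\{0,1\}$, define
$$\Lambda_g(\zeta)=\int g(z)(\theta^\top z)^je^{-\zeta(\theta^\top z)^2/2}\,d\gamma_m(z).$$
This function is holomorphic for $\Re\zeta>0$. On $\Re\zeta\ge0$, it is continuous and bounded by $\|g\|$.

### C.1 Growth of the two transforms

**Lemma C.1 (The link).** *Let $h$ have compact support and $\|h\|=1$. There are $\theta$, $j$, and $x_0\ge\mathrm{rad}(h)^2/8$ such that $\Lambda_h$ is entire and $|\Lambda_h(\zeta)|\le e^{x_0|\Re\zeta|}$. Moreover, for almost every $\zeta$ with $\Re\zeta<0$,*
$$L^{-1}\log|\Lambda_h(L\zeta)|\longrightarrow x_0|\Re\zeta|\qquad(L\to\infty).$$

*Proof.* By the Radon support theorem, a compactly supported integrable function vanishes outside a ball if its integrals over hyperplanes missing that ball vanish (Helgason, 1999). Hence, for some $\theta$, the image of $h\,d\gamma_m$ under $z\mapsto\theta^\top z$ is not supported in $|t|\le\mathrm{rad}(h)/2$. The same is true of its even or its odd part. Choose $j$ accordingly and substitute $x=t^2/2$. Then
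$$\Lambda_h(\zeta)=\int_0^{x_0}q(x)e^{-\zeta x}dx,\qquad\|q\|_{L^1}\le1,\qquad x_0:=\max\operatorname{supp}q\ge\mathrm{rad}(h)^2/8.$$

The theorem of Ahlfors & Heins (1949) states the following. Let $\Phi\not\equiv0$ be holomorphic with $|\Phi|\le1$ on $\Re\zeta<0$, and put $\tau=\inf(-\log|\Phi(\zeta)|)/|\Re\zeta|$. Then $L^{-1}\log|\Phi(L\zeta)|\to-\tau|\Re\zeta|$ along almost every ray.

Apply this to $\Phi=e^{x_0\zeta}\Lambda_h$. If $\tau>0$, then $|\Lambda_h(\zeta)|\le e^{(x_0-\tau)|\Re\zeta|}$ on the left half-plane. The Paley–Wiener theorem would then make $q$ vanish near $x_0$. Thus $\tau=0$. □

**Lemma C.2 (The network).** *Let $\pi/4<\vartheta<\vartheta_B$. There are $\alpha_0,C>0$, depending only on $m,B,\vartheta$, with the following property. If $A\ge1$, $f\in\mathcal F_m$, and $\|f\|\le1$, then $\Lambda_f$ extends holomorphically to $0<\arg\zeta<\pi/2+\alpha_0$, and*
$$|\Lambda_f(\zeta)|\le CA^{\alpha/(2\vartheta)}\qquad\text{when }\arg\zeta=\pi/2+\alpha,\quad0\le\alpha<\alpha_0.$$

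*Proof.* Use polar coordinates, with $dv$ the uniform probability measure on the unit sphere and $c_m$ the normalizing constant:
$$\Lambda_f(\zeta)=\int(\theta^\top v)^jJ_v\big(1+\zeta(\theta^\top v)^2\big)\,dv,\qquad J_v(\eta)=c_m\int_0^\infty f(tv)t^{m-1+j}e^{-\eta t^2/2}dt.$$
Let $n_v^2=c_m\int_0^\infty f(tv)^2t^{m-1}e^{-t^2/2}dt$, so that $\int n_v^2\,dv\le1$. Cauchy–Schwarz gives $|J_v(\eta)|\le Cn_v$ for $\Re\eta\ge3/4$.

Choose $\vartheta_1\in(\vartheta,\vartheta_B)$. By Lem. B.1, the integration ray may be rotated through any angle in $[-\vartheta_1,0]$. This continues $J_v$ to $-\pi/2<\arg\eta<\pi/2+2\vartheta_1$, and gives
$$|J_v(\eta)|\le CA|\eta|^{-(m+j)/2}\qquad(0\le\arg\eta\le\pi/2+2\vartheta).$$

Take $K$ so large that $\eta_0=3/4+iK$ lies in the half-plane $2\vartheta-\pi/2<\arg\eta<2\vartheta+\pi/2$. Consider the wedge
$$\{\eta_0+te^{i(\pi/2+\beta)}:t\ge0,\ 0\le\beta\le2\vartheta\}.$$
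It lies in that half-plane and stays away from the origin. Thus $|J_v|\le CA$ on the wedge, while $|J_v|\le Cn_v$ on its vertical edge. At angle $\beta$, the two-constants theorem gives
$$|J_v|\le C(1+n_v)A^{\beta/(2\vartheta)}.$$

Choose $\alpha_0\in(0,\pi/4)$ with $K\tan\alpha_0\le1/4$. Let $\arg\zeta=\pi/2+\alpha$ and $\eta=1+\zeta(\theta^\top v)^2$. Either $\Re\eta\ge3/4$, or
$$0<3/4-\Re\eta=(\Im\eta)\tan\alpha-1/4\le(\Im\eta-K)\tan\alpha.$$
In the second case, $\eta$ lies in the wedge with $\beta\le\alpha$. In both cases, $|J_v(\eta)|\le C(1+n_v)A^{\alpha/(2\vartheta)}$. Integration over $v$ proves the bound and the holomorphic extension. □

### C.2 Proof of Thm. 3.2

Scaling $h$ and $A$ by the same factor scales $f^\circ$, so assume $\|h\|=1$. Since $B<\pi/2$, we can choose constants depending only on $B$ such that
$$\frac\pi4<\vartheta<\vartheta_B,\qquad\frac1{2\vartheta}<\kappa<(1-\delta)^2\frac2\pi,\qquad0<\delta<1.$$
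Take $S$ from Lem. B.2 and set $C_B=6S\delta^{-1/4}$. Take $\theta,j,x_0$ from Lem. C.1, and put
$$\rho=\kappa/x_0,\qquad U=R^2/(4S^2).$$
Since $\rho\le8/\mathrm{rad}(h)^2$, the assumption on $R$ gives $U\ge\rho/\sqrt\delta$.

By (7), (8), and Lem. 2.1, it suffices to exclude $f^\circ=Qf^\circ$ for large $A$. Suppose that this equality holds along a sequence $A=e^L\to\infty$, with arbitrary dimensions $d>m$. Then $f:=f^\circ$ belongs to $\mathcal F_m$. By (4), $f$ and $r=h-f$ have norm at most one, and
$$|\langle r,\psi_s(u\,\theta^\top z+b)\rangle|\le e^{-L}\qquad(u^2+s^2\le R^2,\ |b|\le B).$$
We estimate $\Lambda_r(L\zeta)$ on a small closed disc $D$ centered at $i\rho$.

*Right half of the disc.* Apply Lem. B.2 to the density of the image of $r\,d\gamma_m$ under $z\mapsto\theta^\top z$. Take $s=S/\sqrt L$ and $0<u\le R/2$. For large $L$, this gives $|\Lambda_r|\le e^{-(1-\delta)L}$ on $[1,UL]$.

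In the first quadrant, the harmonic measure of $[1/L,U]$ is
$$\frac1\pi\arg\frac{\zeta^2-U^2}{\zeta^2-L^{-2}}.$$
Near $i\rho$, it converges uniformly to $\omega(\zeta)=\pi^{-1}\arg(1-U^2/\zeta^2)$. This function vanishes on the imaginary axis, and
$$(1-\delta)\frac{\partial\omega}{\partial\Re\zeta}(i\rho)=(1-\delta)\frac{2}{\pi\rho}\frac{U^2}{U^2+\rho^2}>\frac\kappa\rho=x_0.$$
Since $|\Lambda_r|\le1$ on the quadrant, the two-constants theorem gives $c_+>x_0$ such that, for small enough $D$,
$$L^{-1}\log|\Lambda_r(L\zeta)|\le-c_+\Re\zeta+o(1)\qquad(\zeta\in D,\ \Re\zeta\ge0). \tag{10}$$

*Left half of the disc.* Here $\arg\zeta-\pi/2\le|\Re\zeta|/\Im\zeta$. Also $1/(2\vartheta\rho)<x_0$. After shrinking $D$, Lem. C.2 gives $c_-<x_0$ such that
$$|\Lambda_f(L\zeta)|\le Ce^{Lc_-|\Re\zeta|}\qquad(\zeta\in D,\ \Re\zeta\le0). \tag{11}$$
It also shows that $\Lambda_r=\Lambda_h-\Lambda_f$ is holomorphic near $LD$.

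*Contradiction.* The function
$$V_L(\zeta)=L^{-1}\log|\Lambda_r(L\zeta)|+x_0\Re\zeta$$
is subharmonic near $D$. By (10), (11), and the upper bound in Lem. C.1,
$$V_L(\zeta)\le-(c_+-x_0)(\Re\zeta)_++o(1)$$
uniformly on $D$. Comparing with the Poisson integral over $\partial D$ gives $\limsup_LV_L(\zeta)<0$ at every interior point.

Now choose an interior point with $\Re\zeta<0$ at which the limit in Lem. C.1 holds. By (11), $\Lambda_h(L\zeta)$ exponentially dominates $\Lambda_f(L\zeta)$ there. Hence $V_L(\zeta)\to0$, a contradiction. □

### C.3 Proof of Cor. 3.3

By scaling, Thm. 3.2 applies to $c_0H_0$ once $A/c_0\ge A_0(H_0,R,B)$. The map $h\mapsto f^\circ$ is 1-Lipschitz. By (6), positive definiteness of $\mathcal M(f^\circ)$ persists in an $L^2$ neighborhood of $c_0H_0$. For small $\epsilon_0$, this neighborhood contains $\mathcal G$. Apply Lem. 2.1. □

## Appendix D: The Exact Barrier

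Put $L=\log A$ and $H(t)=h(z_0e^t)$. This function has compact support and is smooth except at zero, where its $k$-th derivative jumps by $k!z_0^k$. With $\widehat H(\kappa)=\int H(t)e^{-i\kappa t}dt$, integration by parts gives
$$\widehat H(\kappa)=k!z_0^k(i\kappa)^{-k-1}+O(|\kappa|^{-k-2}),\qquad\widehat H'(\kappa)=O(|\kappa|^{-k-2}). \tag{12}$$
Thus $(2\pi)^{-1}\int_{|\kappa|>\Omega}|\widehat H|^2\sim T(\Omega)$, where
$$T(\Omega)=\frac{(k!)^2z_0^{2k}}{\pi(2k+1)}\Omega^{-2k-1},\qquad z_0\varphi(z_0)\,T(L/\vartheta)=c_h(\vartheta/L)^{2k+1}.$$

### D.1 Lower bounds

**Lemma D.1.** *Let $W$ be positive and continuous on $\mathbb R$. Suppose $F_L$ is holomorphic near the strip $|\Im t|\le\vartheta$ and bounded there by $Ce^L$. Then*
$$\liminf_{L\to\infty}\frac{\int|H-F_L|^2W\,dt}{T(L/\vartheta)}\ge W(0).$$

*Proof.* Fix $\eta>0$, and set $g_L(t)=e^{-\eta Lt^2}$ and $\Omega=(1+\eta\vartheta^2+\eta)L/\vartheta$. Shifting the contour gives
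$$|\widehat{F_Lg_L}(\kappa)|\le Ce^{(1+\eta\vartheta^2)L-\vartheta|\kappa|}.$$
Its $L^2$ norm on $|\kappa|>\Omega$ is therefore $O(e^{-\eta L})$.

The transform $\widehat{Hg_L}$ is the convolution of $\widehat H$ with a centered Gaussian density of variance $2\eta L$. For $|\kappa|>\Omega$, shifts larger than $|\kappa|L^{-1/4}$ have probability $O(e^{-c\sqrt{|\kappa|}})$. By (12), $\widehat{Hg_L}=(1+o(1))\widehat H$ uniformly on this range. Plancherel's theorem yields
$$\int|H-F_L|^2g_L^2\,dt\ge(1-o(1))T(\Omega).$$
The region $\eta t^2>2$ contributes $O(e^{-2L})$ to this integral. On its complement, $g_L^2\le(1+o(1))W/W(0)$ uniformly. Let $L\to\infty$ and then $\eta\downarrow0$. □

For $\Delta_+$, let $q$ be the projection of $h$ onto $\mathcal F_1^+$. Apply the lemma with $F_L(t)=q(z_0e^t)$ and $W(t)=z_0e^t\varphi(z_0e^t)$. Lem. B.1 permits every $\vartheta<\min\{\vartheta_B,\pi/4\}$, with constants independent of $R$. Since $\Delta_d\ge\Delta_+$ for all $d\ge1$, this proves the lower bound in (ii).

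For fixed $d$, condition on $v=X/|X|$ with $v_1>0$. Take $F_L(t)=f^\circ(z_0e^tv/v_1)$, and let $W_v$ be the conditional density of $\log(X_1/z_0)$. Lem. B.1 now permits every $\vartheta<\vartheta_B$. Moreover,
$$\int_{v_1>0}W_v(0)\,dv=z_0\varphi(z_0).$$
Lem. D.1 and Fatou's lemma prove the lower bound in (i).

### D.2 Upper bounds

We treat two projections of $h$ together. For $\mathcal F_1$, put $\vartheta_*=\vartheta_B$. For $\mathcal F_1^+$, put $\vartheta_*=\pi/4$. Let $r$ be the residual and $p=r\varphi$. We show that
$$\|r\|^2\le(1+o(1))\,c_h(\vartheta_*/L)^{2k+1}. \tag{13}$$
By (5), these two bounds complete the proof of Thm. 4.1. Fix $\vartheta>\vartheta_*$, set $\Omega=L/\vartheta$, and let $\delta\in(0,1/8)$ be chosen below.

*Step 1: test profiles.* For $j=0,1$, define a function $\Psi_j$ of parity $j$ as follows.

- For $\mathcal F_1$, put $\Psi(t)=\tanh(t-B)-\operatorname{sgn}t$ and $\Psi_j(t)=\Psi(t)+(-1)^j\Psi(-t)$.
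- For $\mathcal F_1^+$, put $\Psi_j(t)=t^je^{-t^2/2}$.

In both cases, $g_j(u)=\int p(z)\Psi_j(uz)\,dz$ satisfies
$$|g_j(u)|\le C\min\{A^{-(1-\delta)},u^{-1/2}\}\qquad(u>0). \tag{14}$$
The second bound is Cauchy–Schwarz. Since $R\ge A^2$, it implies the first when $u\ge R/2$. Now let $u<R/2$. For $\mathcal F_1$, use (4) and $\|\operatorname{sgn}-\tanh(R\,\cdot)\|\le CR^{-1/2}$. For $\mathcal F_1^+$, use (4) and Lem. B.2 with $s=1$, after dividing $p$ by a constant.

Let $\widetilde\Psi_j(\zeta)=\int_0^\infty\Psi_j(t)t^{\zeta-1}dt$. We claim that, for some $c,\kappa_0>0$,
$$|\widetilde\Psi_j(\delta+i\kappa)|\ge ce^{-(\vartheta_*+\delta)|\kappa|}\qquad(|\kappa|\ge\kappa_0). \tag{15}$$
For the Gaussian profiles, $\widetilde\Psi_j(\zeta)=2^{(\zeta+j)/2-1}\Gamma((\zeta+j)/2)$, and Stirling's formula gives (15).

For the tanh profiles and $t>0$,
$$\Psi_j(t)=\tanh(t-B)-1-(-1)^j\{\tanh(t+B)-1\}.$$
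In the right half-plane, the only poles are $B+i\pi(n+\frac12)$, $n\in\mathbb Z$, each with residue one. The function decays exponentially at infinity in every closed subsector. Rotate the ray to an angle $\vartheta_2\in(\vartheta_B,\arctan(3\pi/2B))$. As $\kappa\to+\infty$,
$$\widetilde\Psi_j(\delta+i\kappa)=2\pi i\,(B+i\pi/2)^{\delta-1+i\kappa}+O(e^{-\vartheta_2\kappa}).$$
The first term has modulus proportional to $e^{-\vartheta_B\kappa}$. Conjugation handles negative $\kappa$, proving (15).

*Step 2: the residual has almost no low frequencies.* Define
$$P_j(\zeta)=\int p(z)(\operatorname{sgn}z)^j|z|^{-\zeta}dz.$$
By Cauchy–Schwarz, $P_j$ is holomorphic on $|\Re\zeta|<1/4$ and bounded there uniformly in $A$. For $\Re\zeta=\delta$, Fubini's theorem and (14) give
$$|\widetilde\Psi_j(\zeta)P_j(\zeta)|=\Big|\int_0^\infty g_j(u)u^{\zeta-1}du\Big|\le CA^{-(1-3\delta)}.$$
Choose $\delta$ so that $(\vartheta_*+\delta)/\vartheta<1-3\delta$. Then (15) yields $|P_j(\delta+i\kappa)|\le CA^{-c}$ for $\kappa_0\le|\kappa|\le\Omega$, with some $c>0$.

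Apply the two-constants theorem in the strip slit along $\delta+i[\kappa_0,\kappa_0+1]$. This extends the bound to $|\kappa|\le\kappa_0$ with a smaller $c$. Averaging over $j$ gives
$$\Big|\int_0^\infty p(z)z^{-\delta+i\kappa}dz\Big|\le CA^{-c}\qquad(|\kappa|\le\Omega). \tag{16}$$

*Step 3: testing against the link.* The function $H_\delta(t)=e^{\delta t}H(t)$ also satisfies (12). Fix $\eta\in(0,1)$. Take a smooth even cutoff $0\le\omega\le1$, supported in $[-1,1]$ and equal to one on $[-1+\eta,1-\eta]$. Split $H_\delta=H_{\rm lo}+H_{\rm hi}$, where $\widehat H_{\rm lo}(\kappa)=\omega(\kappa/\Omega)\widehat H_\delta(\kappa)$. By (12) and Plancherel,
$$\int H_{\rm hi}^2\,dt\le(1+o(1))T((1-\eta)\Omega),\qquad\int t^2H_{\rm hi}^2\,dt=O(\Omega^{-2k-3}).$$
With $z=z_0e^t$, the weight $e^{-2\delta t}z\varphi(z)$ is Lipschitz in $t$. Hence
$$E_L:=\int H_{\rm hi}^2\,e^{-2\delta t}z\varphi(z)\,dt\le(1+o(1))\,z_0\varphi(z_0)\,T((1-\eta)\Omega).$$

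The link $h$ vanishes for $z\le0$ and equals $e^{-\delta t}(H_{\rm lo}+H_{\rm hi})$ for $z>0$. By Fourier inversion and (16), the low part contributes $O(LA^{-c})$ to $\langle r,h\rangle$. Cauchy–Schwarz and (4) now give
$$\|r\|^2\le\langle r,h\rangle\le\|r\|\sqrt{E_L}+O(LA^{-c}).$$
Let $A\to\infty$, then $\eta\downarrow0$ and $\vartheta\downarrow\vartheta_*$. This proves (13) and Thm. 4.1. □

## Appendix E: Orthogonal Features

Let $\mathcal D\subset L^2(\gamma_m)$ consist of the functions $\tanh(v^\top z+b)$, with $v\in\mathbb R^m$ and $|b|\le B$, together with their limits $\operatorname{sgn}(v^\top z)$. Define $\mathcal D^+$ in the same way, allowing $\psi_s$ with $0\le s\le R$ in place of tanh. Both sets are symmetric. Both are continuous images of compact parameter spaces, obtained by adding a sphere at infinity to the range of $v$.

Gaussian smoothing preserves the sign on $(0,\infty)$ of an odd function that has one sign there. Since $\partial_s\psi_s=s\psi_s''$, it follows that
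$$s\mapsto\psi_s(B)\text{ is positive and strictly decreasing.} \tag{17}$$

### E.1 A smoothed neuron outside the convex hull

**Lemma E.1.** *For $s>0$, the function $\psi_s(z_1+B)$ is not in the closed convex hull of $\mathcal D$.*

*Proof.* Otherwise, by compactness, it is a probability mixture of members of $\mathcal D$. Restrict to a generic line through the origin. Using continuity away from zero, we obtain
$$\psi_s(t+B)=\int\tanh(\ell t+b)\,d\mu(\ell,b)\qquad(t\ne0),$$
where $\mu$ is a probability measure, $\ell\in[-\infty,\infty]$, and $|b|\le B$.

As $t\to+\infty$, one minus the left side is $O(e^{-2t})$. If $\mu(\ell\le\ell_0)>0$ for some $\ell_0\in(0,1)$, then one minus the right side is at least $ce^{-2\ell_0t}$. Thus $\ell\ge1$ almost surely.

Next use
$$\int_0^\infty\{\tanh(\ell t+b)+\tanh(-\ell t+b)\}\,dt=2b/\ell.$$
Applying this functional to both sides gives $B=\int(b/\ell)\,d\mu$. Hence $b=B$ and $\ell=1$ almost surely. Then $\psi_s=\tanh$, contradicting (17). □

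*Verification of the example (2).* Its link belongs to $\mathcal F_1^+$, so (5) gives $\Delta_d\le A^2/(d-1)$. By Lem. E.1 and rescaling of $z$, it does not belong to $\mathcal F_1$. Hence $\Delta_d>0$. If $f^\circ=Qf^\circ$, apply (3) to an $f\in\mathcal F_d$ with $Qf=h$. This gives $\Delta_d\le0$, a contradiction.

### E.2 Proof of Thm. 5.1

*A functional that prefers smoothing.* By Lem. E.1 and separation, the set of $c\in L^2(\gamma_m)$ satisfying
$$\max_{q\in\mathcal D^+}\langle c,q\rangle>\max_{q\in\mathcal D}\langle c,q\rangle \tag{18}$$
is nonempty and open. Mazur's theorem states that a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set (Phelps, 1993). Apply it to the left side of (18). We obtain $c$ satisfying (18) for which the maximizer $q_*\in\mathcal D^+$ is unique.

Put $K(v,s,b)=\langle c,\psi_s(v^\top z+b)\rangle$, and let $K_*>0$ be its maximum. By (18), the maximizing parameters form a compact set with $v$ finite and $s>0$.

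For fixed $v$, the function $K$ solves the heat equation with time $s^2/2$ and space variable $b$. If a maximizer had $|b|<B$, the strong maximum principle would give the same value at $s=0$. This contradicts (18), so every maximizer has $|b|=B$.

By (17), the value $q_*(0)=\psi_s(b)$ then determines both $s$ and $b$. After replacing $c$ by $-c$ if necessary, all maximizers have $s=s_*$ and $b=B$.

*Dilation.* Let $\varphi_m$ be the density of $\gamma_m$. For each integer $n\ge1$, choose $h_n\in C_c^\infty(\mathbb R^m)$ such that
$$\big\|h_n\varphi_m-n^{-m}(c\varphi_m)(\cdot/n)\big\|_{L^1(\mathbb R^m)}\le1/n.$$
Regard $h_n$ as a function on $\mathbb R^d$, and write $w=(u,w_\perp)$. Uniformly over admissible $\nu$,
$$\langle h_n,f_\nu\rangle=\int aK(nu,|w_\perp|,b)\,d\nu+O(1/n).$$
The maximum of this expression tends to $AK_*$.

For the link $nh_n$, (3) gives $\langle h_n,f-f^\circ\rangle\le2A^2/n$ for all $f\in\mathcal F_d$. Hence there are $\varepsilon_n\to0$ for which
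$$\mathcal U_n=\{h:\langle h_n,f^\circ\rangle>AK_*-\varepsilon_n\}$$
is nonempty, where $f^\circ$ is the projection associated with $h$. This set is open because projection is continuous.

*Concentration.* Let $\nu_n$ be any admissible measures with $\langle h_n,f_{\nu_n}\rangle>AK_*-\varepsilon_n$. Oddness of $\psi_s$ gives
$$aK(v,s,b)=|a|\,K(v\operatorname{sgn}a,\ s,\ b\operatorname{sgn}a)\le AK_*.$$
The integral of the nonnegative deficit tends to zero. By compactness and the description of the maximizers,
$$(|a|,\ u,\ |w_\perp|,\ b\operatorname{sgn}a)\longrightarrow(A,0,s_*,B)\quad\text{in $\nu_n$-probability.} \tag{19}$$
Since the sequence was arbitrary, this convergence is uniform over all such measures.

For $h\in\mathcal U_n$, rotational invariance lets us represent $f^\circ$ by a measure invariant under orthogonal transformations of $w_\perp$. Thus (19) gives (i) for large $n$.

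Fix such an $n$ and $h\in\mathcal U_n$. By Lem. 2.1, the strict inequality defining $\mathcal U_n$ also holds for $\widehat f_N$ with probability tending to one. If $n$ was chosen large enough, (19) gives (ii).

Finally, $F(0)=A\tanh B>0$, while $F(y)\to0$ as $|y|\to\infty$. So $F$ is nonconstant and radial in $y$, and $\mathcal M(F)=c_F(I_d-P_\star)$ with $c_F>0$. For small $\delta$, (i), (6), and (7) give $c_\perp>\|M_\parallel\|_{\rm op}$. The leading $(d-m)$-dimensional eigenspace of $\mathcal M(f^\circ)$ is therefore exactly the irrelevant subspace. Since $\mathcal M(\widehat f_N)\to\mathcal M(f^\circ)$ in probability, (iii) follows. □
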